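# A Short Proof of the Cost Function Characterization for Measurable Spaces, with Two Corrections

Claude

*Autonomous unpublished manuscript*

Chen, Ruberry, and Wortman Vaughan [2013] characterize cost function market makers on measurable spaces as conjugates of convex regularizers that are strictly convex where subdifferentiable. We give a short proof in which the only tool from functional analysis is the weak\* compactness of the dual unit ball. It applies to every linear space of bounded measurable portfolios, whether or not the space is norm complete. The theorem needs two corrections, both implicit in the original argument. Incentive compatibility must hold at every belief the market can express, and the regularizer must be weak\* lower semicontinuous on the whole dual space. We show by example that the printed statement is false without either one. The corrected theorem describes exactly those cost functions for which both sides of the printed statement hold.

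Additional Key Words and Phrases: Prediction markets, convex conjugates, envelope theorems

## 1. INTRODUCTION

A prediction market is useful when its prices can be read as beliefs and its traders gain by correcting them. Abernethy et al. [2013] showed how convex duality produces such markets when there are finitely many securities. Chen, Ruberry, and Wortman Vaughan [2013], henceforth CRW, extended the theory to spaces of bounded measurable portfolios. Their main result, Theorem 1, says that a cost function has four natural economic properties exactly when it is the conjugate of a suitable regularizer.

Their proof draws on a good deal of convex analysis:

- biconjugation and the conjugate-subgradient theorem;
- automatic continuity of lower semicontinuous convex functions on Banach spaces;
- existence of subgradients;
- the passage from a unique subgradient to a Gâteaux derivative;
- a four-way equivalence for strict convexity, proved in an appendix.

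We avoid all of this except one elementary equivalence, which we prove in a few lines. The conditions on the regularizer say that a certain maximization problem has exactly one solution. One estimate shows that this solution is the market price, and the converse is a first-order condition.

The theorem cannot be proved exactly as printed, because it fails in both directions. We prove it with the two conventions on which CRW's own argument relies.

1. *Incentive compatibility is required at every belief the market can express.* The printed statement requires it only on an arbitrary set $P$ of beliefs. CRW's proof of necessity replaces $P$ by the maximal such set.
2. *The regularizer is weak\* lower semicontinuous on the dual space.* The printed statement asks for norm lower semicontinuity on the set of beliefs. CRW's proof treats the regularizer as the conjugate of the cost function, and such a conjugate has the stronger property.

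Neither convention can be dropped (Section 4), and together they exclude no cost function that satisfies both sides of the printed statement (Section 3.3). We also remove the assumption that the portfolios form a Banach space, so the space of simple functions is allowed.

**Other Related Work.** The ideas in our proof are classical. The estimate for prices is the envelope argument of Danskin [1966]; see also Milgrom and Segal [2002]. Its counterpart for conjugate functions goes back to Šmulyan and to Asplund and Rockafellar [1969]. Chen and Wortman Vaughan [2010] invoked an envelope theorem for markets with finitely many outcomes. One could shorten CRW's proof by citing such a differentiability theorem, but the citation would contain the main step, so we prove that step directly.

The link between strict convexity and unique maximizers is folklore. It is part of CRW's Fact 2 and is studied by Bauschke et al. [2001] and Ruf and Schmidt [2021]. Reading incentive compatibility as a subgradient inequality is standard in elicitation [Gneiting and Raftery 2007; Frongillo and Kash 2012]. Our contributions are the reduction of the whole theorem to these elementary steps, and the counterexamples. We know of no other proof or correction of the theorem, although we have not been able to compare ours with the treatment of cost functions in Ruberry [2013].

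**Organization.** Section 2 recalls the model. Section 3 states and proves the characterization and compares it with the printed version. Section 4 gives the counterexamples, which the proof does not use.

## 2. COST FUNCTIONS AND THEIR ECONOMIC PROPERTIES

### 2.1. Portfolios and Beliefs

Let $(\Omega,\mathcal F)$ be a measurable space. Let $B$ be a linear space of bounded measurable functions on $\Omega$, with the supremum norm. A *cost function* is a map $C:B\to\mathbb R$. A trader who buys the portfolio $b$ when the market's liability is $\ell$ pays $C(\ell+b)-C(\ell)$.

Write $B^*$ for the continuous dual of $B$, $U$ for its closed unit ball, and $\mathcal P$ for the set of probability measures on $\Omega$. Each $p\in\mathcal P$ defines an element $p_B\in U$ by $\langle b,p_B\rangle=\int b\,\mathrm dp$. For $P\subseteq\mathcal P$, put $P_B=\{p_B:p\in P\}$.

### 2.2. The Four Properties

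Fix $P\subseteq\mathcal P$. The following are CRW's four properties.

**Property 1 (Existence of Market Prices).** *For all $\ell,b\in B$, the following limit exists:*
$$\nabla C(\ell;b)=\lim_{\tau\to0}\frac{C(\ell+\tau b)-C(\ell)}{\tau}.$$

**Property 2 (Feasibility).** *For every $\ell\in B$, the price function $\nabla C(\ell;\cdot)$ belongs to $\mathcal P_B$.*

**Property 3 ($P$-Expressiveness).** *Every element of $P_B$ is the price function at some liability.*

**Property 4 ($P$-Incentive Compatibility).** *If $\nabla C(\ell;\cdot)=q\in P_B$, then for all $\ell'\in B$,*
$$\langle\ell,q\rangle-C(\ell)\ \ge\ \langle\ell',q\rangle-C(\ell'),\tag{1}$$
*and the inequality is strict when $\nabla C(\ell';\cdot)\ne q$.*

CRW include the trader's starting liability on both sides of (1), where it cancels.

Let $P(C)$ be the set of all $p\in\mathcal P$ such that $p_B$ is a price function of $C$. Property 3 says that $P\subseteq P(C)$. In its presence, $P(C)$-incentive compatibility implies Property 4.

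## 3. THE CHARACTERIZATION

### 3.1. Regularizers and Their Maximizers: Mathematical Background

Let $R:B^*\to(-\infty,\infty]$ be convex and *proper*, that is, finite somewhere. For $\ell\in B$, define
$$g_\ell(q)=\langle\ell,q\rangle-R(q).$$
The subgradient inequality $R(q')\ge R(q)+\langle\ell,q'-q\rangle$ says that $g_\ell(q')\le g_\ell(q)$. Hence CRW's $B$-subdifferential is
$$\partial_BR(q)=\{\ell\in B:\ q\text{ maximizes }g_\ell\}.$$
Its domain $\operatorname{dom}(\partial_BR)$ is the set of all such maximizers, and $R$ is finite there. CRW impose three conditions.

- **(S1)** The subdifferential contains $B$: each $\ell\in B$ lies in some $\partial_BR(q)$.
- **(S2)** $P_B\subseteq\operatorname{dom}(\partial_BR)\subseteq\mathcal P_B$.
- **(S3)** $R$ is strictly convex where $B$-subdifferentiable: $R(q)<\alpha R(q_0)+(1-\alpha)R(q_1)$ whenever $0<\alpha<1$, $q_0\ne q_1$, and the points $q_0$, $q_1$ and $q=\alpha q_0+(1-\alpha)q_1$ all lie in $\operatorname{dom}(\partial_BR)$.

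**Lemma 1 (Unique Maximizers).** *A proper convex function $R$ satisfies (S1)–(S3) if and only if each $g_\ell$ has exactly one maximizer $q_\ell$ and $P_B\subseteq\{q_\ell:\ell\in B\}\subseteq\mathcal P_B$.*

*Proof.* Condition (S1) says that maximizers exist, and (S2) gives the inclusions. It remains to match (S3) with uniqueness. Take $q_0\ne q_1$ at which $R$ is finite, and let $q=\alpha q_0+(1-\alpha)q_1$ with $0<\alpha<1$. For every $\ell$,
$$g_\ell(q)-\alpha g_\ell(q_0)-(1-\alpha)g_\ell(q_1)\ =\ \alpha R(q_0)+(1-\alpha)R(q_1)-R(q)\ \ge\ 0.$$
If $q_0$ and $q_1$ both maximize $g_\ell$, then so does $q$ and the difference is zero, so (S3) fails. Conversely, if the difference is zero and $q$ maximizes some $g_\ell$, then $q_0$ and $q_1$ both maximize it. $\square$

The *weak\* topology* on $B^*$ is the topology of pointwise convergence on $B$. We use one standard fact about it [Rudin 1991, Theorem 3.15].

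**Fact 1 (Banach–Alaoglu).** *The closed unit ball of the dual of a normed space is weak\* compact.*

### 3.2. The Theorem and Its Proof

**Theorem 1 (Characterization of Cost Functions).** *Let $B$ be any linear space of bounded measurable functions, let $P\subseteq\mathcal P$, and let $C:B\to\mathbb R$. The following are equivalent.*

*(a) $C$ has market prices and is feasible, $P$-expressive, and $P(C)$-incentive compatible.*

*(b) There is a proper, convex, weak\* lower semicontinuous function $R:B^*\to(-\infty,\infty]$ satisfying (S1)–(S3) such that, for all $\ell\in B$,*
$$C(\ell)=\sup_{q\in\mathcal P_B}\ \{\langle\ell,q\rangle-R(q)\}.\tag{2}$$

*In particular, (b) implies Properties 1–4 for the given set $P$.*

*Proof.* In both directions we show that the price function at $\ell$ is the unique maximizer of $g_\ell$.

**Part 1: Sufficiency.** Assume (b). By Lemma 1, each $g_\ell$ has a unique maximizer $q_\ell$. It lies in $\mathcal P_B$, so $C(\ell)=g_\ell(q_\ell)$.

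Fix $\ell,b\in B$ and $\epsilon>0$. The set
$$K=\{q\in U:\ |\langle b,q-q_\ell\rangle|\ge\epsilon\}$$
is weak\* compact and does not contain $q_\ell$. If it is nonempty, the upper semicontinuous function $g_\ell$ attains a maximum on it. In either case there is $\delta>0$ with $g_\ell\le C(\ell)-\delta$ on $K$. By (2),
$$C(\ell+\tau b)-C(\ell)-\tau\langle b,q_\ell\rangle=\sup_{q\in\mathcal P_B}\ \big\{g_\ell(q)-C(\ell)+\tau\langle b,q-q_\ell\rangle\big\}.$$
The expression in braces is zero at $q_\ell$, at most $\epsilon|\tau|$ outside $K$, and at most $-\delta+2|\tau|\|b\|$ on $K$. So the left side lies in $[0,\epsilon|\tau|]$ whenever $2|\tau|\|b\|\le\delta$. Therefore $\nabla C(\ell;b)=\langle b,q_\ell\rangle$.

This proves Property 1, and the inclusions in Lemma 1 are now Properties 2 and 3. Finally, $g_{\ell'}(q_\ell)\le C(\ell')$ for every $\ell'$, strictly unless $q_{\ell'}=q_\ell$. Since $R(q_\ell)=\langle\ell,q_\ell\rangle-C(\ell)$, this is (1) with the required strictness, at every price function of $C$.

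**Part 2: Necessity.** Assume (a). Put $q_\ell=\nabla C(\ell;\cdot)$, so that $P_B\subseteq\{q_\ell:\ell\in B\}\subseteq\mathcal P_B$. For $q\in B^*$, define
$$R(q)=\sup_{\ell\in B}\ \{\langle\ell,q\rangle-C(\ell)\}.$$
This is a supremum of weak\* continuous affine functions, so it is convex, weak\* lower semicontinuous, and nowhere $-\infty$.

By definition, $g_\ell(q)\le C(\ell)$, with equality exactly when $\ell$ maximizes $\langle\cdot,q\rangle-C$. Incentive compatibility says that this happens for $q=q_\ell$; in particular, $R$ is proper. It happens for no other $q$. Indeed, at a maximizer $\ell$ the derivative $\langle b,q\rangle-\nabla C(\ell;b)$ vanishes in every direction $b$, which forces $q=q_\ell$.

Thus $g_\ell$ has the unique maximizer $q_\ell\in\mathcal P_B$, and its maximum is $C(\ell)$. This gives (2), and Lemma 1 gives (S1)–(S3). $\square$

### 3.3. Comparison with the Printed Statement

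CRW's printed statement takes $B$ to be a Banach space and asserts the equivalence of the following.

- **(a′)** $C$ satisfies Properties 1–4 for $P$.
- **(b′)** Equation (2) holds for a proper, convex, norm lower semicontinuous function $R$ on $\mathcal P_B$ satisfying (S1)–(S3).

In (b′), subgradients, and hence maximizers, are taken relative to $\mathcal P_B$. Section 4 shows that neither condition implies the other. Theorem 1 captures every case in which both hold.

**Proposition 1 (No Cost Function Is Lost).** *A cost function satisfies the equivalent conditions of Theorem 1 if and only if it satisfies both (a′) and (b′).*

*Proof.* Condition (a) implies (a′). Restricting the function $R$ in (b) to $\mathcal P_B$ changes no maximizer, and weak\* lower semicontinuity implies norm lower semicontinuity. So (b) implies (b′).

Conversely, assume (a′) and (b′). By (2), $C$ is convex, so it lies above its tangent along every line. This is (1) for $q=\nabla C(\ell;\cdot)$, at every $\ell$. If equality holds, then $\ell'$ also maximizes $\langle\cdot,q\rangle-C$, and differentiating gives $\nabla C(\ell';\cdot)=q$. Hence (a) holds. $\square$

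## 4. WHY THE CORRECTIONS ARE NEEDED

### 4.1. Too Few Beliefs

Property 4 for a small set $P$ does not force convexity. Nonconvex market makers are studied in their own right by Cotton [2026].

**Example 1 ((a′) Does Not Imply (b′)).** Let $\Omega=\{-1,1\}$, and let $B$ consist of the functions $\omega\mapsto t\omega$ for $t\in\mathbb R$. Then $\mathcal P_B=[-1,1]$. Let $P$ contain only the uniform distribution, so that $P_B=\{0\}$, and put
$$C(t)=\frac{t^2}{1+t^2}.$$
The price $C'(t)=2t/(1+t^2)^2$ lies in $[-1,1]$. It vanishes only at $t=0$, which is the unique minimizer of $C$. So Properties 1–4 hold. But $C$ is bounded and nonconstant, hence not convex, and it has no representation (2).

### 4.2. Semicontinuity on the Beliefs Alone

The set $\mathcal P_B$ need not be closed. A second maximizer can then lie just outside it, even in a market with two securities.

**Example 2 ((b′) Does Not Imply (a′)).** Let $S\subset\mathbb R^2$ be the union of the closed unit discs with centers $(1,v)$, $|v|\le1$. This compact convex set lies in the half-plane $u\ge0$ and meets the line $u=0$ in $\{0\}\times[-1,1]$. Put
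$$\Omega=\{(u,v)\in S:u>0\}\cup\{(0,0)\},$$
with its Borel sets. Let $B\cong\mathbb R^2$ be the linear functions on $\Omega$, and let $P=\mathcal P$. The mean of a probability measure on $\Omega$ lies in $S$, and its first coordinate is zero only for the point mass at the origin. Hence $\mathcal P_B=\Omega$.

Define
$$R(u,v)=\frac{u^2}{5-v^2}.$$
This function is smooth on a neighborhood of $S$. Its Hessian has $R_{uu}>0$ and determinant $4u^2/(5-v^2)^3$. So $R$ is continuous and strictly convex on $\Omega$, which gives (S3). Each $q\in\Omega$ maximizes $g_\ell$ for $\ell=\nabla R(q)$, which gives (S2).

For (S1), let $\ell=(x,y)$ and take a maximizer of $g_\ell$ on $S$. If it is not in $\Omega$, it has the form $(0,v)$, where $\nabla R=0$. Differentiating along the unit circle centered at $(1,v)$ gives $y=0$. Then $g_\ell(0,v)=g_\ell(0,0)$, so the origin is also a maximizer. Thus the maximum over $S$ is always attained in $\Omega$.

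The cost function (2) therefore satisfies (b′) and equals $\max_S g_\ell$. But $C(0,0)=0$, while the points $(0,\pm1)\in S$ give $C(0,y)\ge|y|$. So Property 1 fails at the zero liability.

### 4.3. Semicontinuity in the Norm

One might instead ask for norm lower semicontinuity on all of $B^*$. This is also insufficient. It is known that the existence of maximizers need not make a norm lower semicontinuous convex function weak\* lower semicontinuous [Cascales et al. 2015, Section 5]. The next example shows that uniqueness does not help. Its signs follow the classical construction of independent families [Hausdorff 1936].

**Example 3 (Norm Lower Semicontinuity on $B^*$ Does Not Suffice).** Let $\Gamma$ have the cardinality of the continuum, and give $\Omega=[-2,2]^\Gamma$ the product $\sigma$-algebra. Let $B=l^1(\Gamma)$, where $x$ pays $\sum_\gamma x_\gamma\omega_\gamma$. Its supremum norm is $2\|x\|_1$. So $B$ is a Banach space, $B^*=l^\infty(\Gamma)$ up to a rescaling of the norm, and $\mathcal P_B=\Omega$. Put
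$$G(x)=\sqrt{1+\|x\|_2^2},\qquad C(x)=\|x\|_1+G(x).$$
For a coordinate vector $e_\gamma$ we have $C(\tau e_\gamma)=|\tau|+\sqrt{1+\tau^2}$, so Property 1 fails. We construct a regularizer for $C$ nonetheless.

Since $B$ also has the cardinality of the continuum, we can partition $\Gamma$ into uncountable sets $\Gamma_F$, one for each finite set $F\subset B$. For $x\in B$ and $\gamma\in\Gamma_F$, define
$$s_x(\gamma)=\begin{cases}\operatorname{sign}x_\gamma&\text{if }x_\gamma\ne0,\\ 1&\text{if }x_\gamma=0\text{ and }x\in F,\\ -1&\text{if }x_\gamma=0\text{ and }x\notin F,\end{cases}$$
and put $q_x=s_x+x/G(x)\in\Omega$. The Cauchy–Schwarz inequality for $(1,x)$ and $(1,y)$ gives
$$\langle y,q_x\rangle+\frac1{G(x)}\ =\ \langle y,s_x\rangle+\frac{1+\langle y,x\rangle}{G(x)}\ \le\ C(y),\tag{3}$$
with equality exactly when $x=y$.

For $a\in l^1(B)$, let $Ta=\sum_x a_xq_x$. We claim that
$$\|a\|_1\le\|Ta\|_\infty\le2\|a\|_1.$$
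The upper bound is clear, so by density it suffices to prove the lower bound for finitely supported $a$. Take $F=\{x:a_x>0\}$. Each $x$ has countable support, so some $\gamma\in\Gamma_F$ lies outside the supports of all $x$ with $a_x\neq0$. At this coordinate, $(Ta)(\gamma)=\|a\|_1$.

Let $\Delta$ be the set of probability vectors in $l^1(B)$. By the claim, $T\Delta$ is a norm closed convex subset of $\mathcal P_B$, and
$$R(Ta)=-\sum_x\frac{a_x}{G(x)}\qquad(a\in\Delta)$$
is a well-defined, norm continuous, affine function on it. Set $R=\infty$ elsewhere. Then $R$ is proper, convex, and norm lower semicontinuous on $B^*$.

Averaging (3) shows that $g_y(Ta)\le C(y)$, with equality exactly when $a$ is the point mass at $y$. So (2) holds, and $q_y$ is the unique maximizer of $g_y$. By Lemma 1, (S1)–(S3) hold with $P$ the set of point masses at the $q_y$. Thus $R$ meets every requirement in (b) with the norm topology in place of the weak\* topology, and yet $C$ fails Property 1.

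## 5. CONCLUSION

The characterization rests on one identity: the market price is the unique maximizer of expected liability minus the regularizer. Weak\* compactness turns the maximizer into a price, and incentive compatibility at every expressible belief turns the price into a maximizer. The examples show that the printed hypotheses do not support these steps in general. We have not tried to determine the special markets in which those weaker hypotheses suffice.

## REFERENCES

Abernethy, J., Chen, Y., and Wortman Vaughan, J. 2013. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation 1*, 2.

Asplund, E. and Rockafellar, R. T. 1969. Gradients of convex functions. *Transactions of the American Mathematical Society 139*, 443–467.

Bauschke, H. H., Borwein, J. M., and Combettes, P. L. 2001. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. *Communications in Contemporary Mathematics 3*, 615–647.

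Cascales, B., Orihuela, J., and Pérez, A. 2015. One-side James' compactness theorem. arXiv:1508.00496.

Chen, Y., Ruberry, M., and Wortman Vaughan, J. 2013. Cost function market makers for measurable spaces. In *ACM EC*.

Chen, Y. and Wortman Vaughan, J. 2010. A new understanding of prediction markets via no-regret learning. In *ACM EC*.

Cotton, P. 2026. Non-convex market makers: Coherence without convexity, friction, and parallel composition. arXiv:2611.00502.

Danskin, J. M. 1966. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics 14*, 641–664.

Frongillo, R. M. and Kash, I. A. 2012. General truthfulness characterizations via convex analysis. arXiv:1211.3043.

Gneiting, T. and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association 102*, 477, 359–378.

Hausdorff, F. 1936. Über zwei Sätze von G. Fichtenholz und L. Kantorovitch. *Studia Mathematica 6*, 18–19.

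Milgrom, P. and Segal, I. 2002. Envelope theorems for arbitrary choice sets. *Econometrica 70*, 2, 583–601.

Ruberry, M. E. 2013. *Prediction Markets: Theory and Applications*. Ph.D. thesis, Harvard University.

Rudin, W. 1991. *Functional Analysis*, 2nd ed. McGraw-Hill.

Ruf, T. and Schmidt, B. 2021. Unique minimizers and the representation of convex envelopes in locally convex vector spaces. arXiv:2108.05619.
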